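# A Short Proof of the Regret Bound for Predictive Tracking with Koopman Linear Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online tracking with a $W$-step preview of the target, for nonlinear systems that have an exact Koopman linear embedding. Pai, Shang, Qian and Zheng proved that predictive control without a terminal cost has dynamic regret $\mathcal O(W^2\lambda_\infty^{2W}T)$ over $T$ steps, for a system constant $\lambda_\infty<1$. We give a short proof of this theorem. After one change of input variables, the cost of any time window is a sum of squares plus a function of the final state. Its normal equation yields a single decay estimate, which applies to both the online controller and the offline optimum. No Riccati recursion is needed. The proof also removes the factor $W^2$, replaces $\lambda_\infty$ by any rate above the spectral radius of the optimal closed loop, and covers every stabilizing prediction horizon.

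## 1. Introduction

We consider a controller that must follow a moving target while seeing only its next $W$ positions. Model predictive control (MPC) optimizes over the visible window, applies the first input, and repeats. Its *dynamic regret* is the cost it pays beyond that of a controller who knows all $T$ targets in advance.

Pai et al. (2026, Theorem 5.1) showed that this regret is exponentially small in $W$ for Koopman-linearizable systems, even when recorded data replace the model. The difficulties are that the lifted state cost is only semidefinite and that the controller has no terminal cost. Their proof derives the online and offline policies from the Riccati recursion and splits the difference into three terms. Bounding these terms takes a convergence theorem for the recursion (Hager and Horowitz, 1976), estimates for products of time-varying closed-loop matrices, and a perturbation expansion of the feedforward gains.

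**Our contributions.** We prove the theorem without any of these steps. We measure each input by its *residual* from a stationary tracking law. In these coordinates, the optimal residuals of any window decay geometrically with the distance to the end of the window (Proposition 3.1). Before the last $W$ steps, every MPC input lies $W$ steps from the end of its window, and every offline input lies at least that far from the end of the horizon. Both residuals are therefore small, and the regret is at most their squared distance (Lemma 5.1). The same estimate bounds the state (Lemma 5.2). The resulting bound (Theorem 5.1) is stronger than the original. The only control-theoretic result we quote is the existence of the stabilizing solution of the algebraic Riccati equation.

**Related works.** The argument draws on two lines of research.

(i) **Regret of predictive control.** Yu et al. (2020) obtained the decay rate proved here for linear MPC whose terminal cost is the Riccati solution. The three-term comparison of gains in Pai et al. (2026) follows Zhang et al. (2021), who assume positive definite costs and use a terminal cost. Lin et al. (2021) argue through perturbation bounds, under controllability and strong convexity. Shin et al. (2022) need only stabilizability and detectability and use no terminal cost. Their rate, however, comes from the conditioning of the optimality system and not from the closed-loop spectrum.

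(ii) **Stationary methods for finite horizons.** Completing the square and the feedforward recursion in (4) are classical (Anderson and Moore, 2007). So are writing MPC inputs as perturbations of a fixed feedback (Rossiter et al., 1998) and solving finite-horizon problems through the algebraic Riccati equation (Ferrante et al., 2003). Closest in technique are Breiten and Pfeiffer (2020, Section 2.2), who study receding-horizon control in continuous time with time-independent costs. They first get a uniform bound from detectability, and then get decay by moving the mismatch with the Riccati solution into the terminal condition. Proposition 3.1 is a discrete-time matrix version of these two steps. What we add is the short passage from this one estimate to the regret bound for arbitrary bounded targets.

Section 2 fixes the setting. Section 3 changes variables and proves the decay estimate. Section 4 describes the algorithm, Section 5 bounds its regret, and Section 6 concludes. Appendix A verifies the known equivalence between the data-driven and model-based controllers.

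**Notation.** Norms are Euclidean or induced Euclidean, and $\|x\|_P^2=x^\top Px$. A matrix $S$ is *stable* if its spectral radius $\rho(S)$ is less than one. The vector $x_{s:t}$ stacks $x_s,\dots,x_t$, and $[n]=\{1,\dots,n\}$.

## 2. Problem Setup

The system is $z_{t+1}=f(z_t,u_t)$, with $z_1$ given. The targets $r_1,\dots,r_T$ satisfy $\|r_t\|\le1$ and are otherwise arbitrary. Before choosing $u_t$, the controller sees $z_t$ and the targets up to time $t+W-1$, where $1\le W\le T$. It pays
$$J_T=\sum_{t=1}^T\ell_t,\qquad \ell_t=\|z_t-r_t\|_{Q_z}^2+\|u_t\|_R^2 .$$

**Dynamic regret.** Let $J_T^*$ be the minimum of $J_T$ over all input sequences, for the same $z_1$ and the same targets. The dynamic regret is $\mathrm{Reg}_T=J_T-J_T^*$. Our bounds hold for every realized target sequence, so the targets may be chosen adaptively.

**Koopman-linearizable dynamics.** The hypotheses are those of Pai et al. (2026).

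**Assumption 2.1.** There are a map $\psi$ into $\mathbb R^{n_x}$ and matrices $A,B,C$ such that $\psi(f(z,u))=A\psi(z)+Bu$ and $C\psi(z)=z$ for all $z,u$. Moreover, $\|\psi(r)\|\le D_\psi$ whenever $\|r\|\le1$.

**Assumption 2.2.** We have $Q_z\succeq0$ and $R\succ0$, and $(A,B)$ is stabilizable. With $Q=C^\top Q_zC$, the pair $(Q,A)$ is detectable; that is, $A-LQ$ is stable for some matrix $L$.

**Two standard facts.** First, under Assumption 2.2 the algebraic Riccati equation
$$P=Q+A^\top PA-K^\top\Sigma K,\qquad \Sigma=R+B^\top PB,\qquad K=\Sigma^{-1}B^\top PA \tag{1}$$
has a unique solution $P\succeq0$, and $F=A-BK$ is stable (Zhou et al., 1996, Chapter 21).

Second, if $S$ is stable and $x_{t+1}=Sx_t+d_t$, then for every $n$
$$\|x_{1:n}\|\le c_S\big(\|x_1\|+\|d_{1:n}\|\big),\qquad c_S=\sum_{k\ge0}\|S^k\|<\infty. \tag{2}$$
This is the triangle inequality, because $x_{1:n}$ is the sum over $k$ of $S^k$ applied to the $k$-step delay of $(x_1,d_1,\dots,d_{n-1})$.

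Throughout, we fix $\gamma\in(\rho(F),1)$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $(A,B,Q,R,\gamma)$. In particular, $\|F^k\|\lesssim\gamma^k$.

## 3. From Tracking Costs to Sums of Squares

### 3.1 A change of variables in the lifted space

Put $x_t=\psi(z_t)$ and $y_t=\psi(r_t)$. Since $z_t-r_t=C(x_t-y_t)$, we have
$$x_{t+1}=Ax_t+Bu_t,\qquad \ell_t=\|x_t-y_t\|_Q^2+\|u_t\|_R^2,\qquad \|y_t\|\le D_\psi. \tag{3}$$
Our estimates use only (3). They remain valid when $x_1$ and the $y_t$ do not lie in the image of $\psi$.

Let $G=B\Sigma^{-1/2}$, and define
$$q_{T+1}=0,\qquad q_t=F^\top q_{t+1}+Qy_t,\qquad V_t(x)=\|x\|_P^2-2q_t^\top x. \tag{4}$$
Since $F$ is stable, $\|q_t\|\lesssim D_\psi$. The *residual* of the input $u_t$ is
$$v_t=\Sigma^{1/2}(u_t+Kx_t)-G^\top q_{t+1}.$$
From a given starting state, inputs and residuals determine each other one step at a time, so we may optimize over either. The vectors $q_t$ involve future targets, but they appear only in the analysis.

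**Lemma 3.1 (Completing the square).** *Along every trajectory of (3),*
$$x_{t+1}=Fx_t+Gv_t+GG^\top q_{t+1}, \tag{5}$$
$$\ell_t=\|v_t\|^2+V_t(x_t)-V_{t+1}(x_{t+1})+b_t, \tag{6}$$
*where $b_t=\|y_t\|_Q^2-\|G^\top q_{t+1}\|^2$ depends only on the targets.*

*Proof.* Let $s=\Sigma^{1/2}(u_t+Kx_t)=v_t+G^\top q_{t+1}$. Then $x_{t+1}=Fx_t+Gs$, which is (5). By (1) and (4), respectively,
$$\|x_t\|_Q^2+\|u_t\|_R^2=\|s\|^2+\|x_t\|_P^2-\|x_{t+1}\|_P^2,$$
$$y_t^\top Qx_t=q_t^\top x_t-q_{t+1}^\top(x_{t+1}-Gs).$$
Subtract twice the second identity from the first and add $\|y_t\|_Q^2$. Since $\|s\|^2-2q_{t+1}^\top Gs=\|v_t\|^2-\|G^\top q_{t+1}\|^2$, the result is (6). ∎

### 3.2 Optimal control on a window

The next estimate covers the offline problem ($t=1$, $n=T$) and each MPC subproblem ($n=W$).

**Proposition 3.1 (Decay of optimal residuals).** *Fix a window $\{t,\dots,t+n-1\}\subseteq[T]$ and a state $x_t$. As a function of $v=v_{t:t+n-1}$, the cost $\sum_{i=t}^{t+n-1}\ell_i$ has a unique minimizer $\hat v$, and it exceeds its minimum by at most $\|v-\hat v\|^2$. Moreover,*
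$$\|\hat v_i\|\lesssim\gamma^{\,t+n-i}\big(\|x_t\|+D_\psi\big),\qquad t\le i<t+n. \tag{7}$$

*Proof.* By (5), the final state is $x_{t+n}=\xi+Mv$, where
$$M=[F^{n-1}G,\ \dots,\ FG,\ G],\qquad \xi=F^nx_t+\sum_{k=0}^{n-1}F^kGG^\top q_{t+n-k}.$$
Here $\|M\|\lesssim1$ and $\|\xi\|\lesssim\|x_t\|+D_\psi$. Summing (6) over the window gives
$$\sum_i\ell_i=v^\top Hv-2v^\top M^\top(P\xi-q_{t+n})+\text{const},\qquad H=I-M^\top PM\preceq I. \tag{8}$$

We claim that $\|v\|^2\lesssim v^\top Hv$. The matrix $H$ does not depend on $x_t$ or the targets, so to prove the claim we may set $x_t$ and all $y_i$ to zero. Then $v_i=\Sigma^{1/2}(u_i+Kx_i)$, and (8) reads
$$v^\top Hv=\sum_i\big(\|x_i\|_Q^2+\|u_i\|_R^2\big).$$
Applying (2) to $x_{i+1}=(A-LQ)x_i+(LQx_i+Bu_i)$ gives the middle inequality in
$$\|v\|^2\lesssim\sum_i\big(\|x_i\|^2+\|u_i\|^2\big)\lesssim\sum_i\big(\|Qx_i\|^2+\|u_i\|^2\big)\lesssim v^\top Hv .$$

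Thus $H\succ0$ and $\|H^{-1}\|\lesssim1$. For general $x_t$ and targets, (8) therefore has a unique minimizer $\hat v$, and the excess cost is $\|v-\hat v\|_H^2\le\|v-\hat v\|^2$. The normal equation $H\hat v=M^\top(P\xi-q_{t+n})$ gives $\|\hat v\|\lesssim\|x_t\|+D_\psi$. Since $H=I-M^\top PM$, the same equation can be written as
$$\hat v=M^\top p,\qquad p=P(\xi+M\hat v)-q_{t+n}.$$
Hence $\hat v_i=G^\top(F^\top)^{t+n-1-i}p$ with $\|p\|\lesssim\|x_t\|+D_\psi$, which proves (7). ∎

## 4. The Predictive Tracking Algorithm

Let $N=T-W$. The controller of Pai et al. (2026) is the following.

> **Algorithm 1 (Predictive tracking).** At each time $t\in[N+1]$, minimize $\sum_{i=t}^{t+W-1}\ell_i$ over the next $W$ inputs, starting from the current state. If $t\le N$, apply only the first input. If $t=N+1$, apply all $W$ inputs.

It has three versions, which predict future states from $f$, from the embedding, or from data.

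### 4.1 Prediction from a model

By (3), the first two versions minimize the same function of the inputs. This function is a quadratic form in the inputs, $x_t$ and $y_{t:t+W-1}$. It is positive definite in the inputs, and its coefficients do not depend on $t$. Hence
$$u_t=-K_Wx_t+Y_W\,y_{t:t+W-1},\qquad t\in[N], \tag{9}$$
for matrices $K_W,Y_W$ determined by $(A,B,Q,R,W)$. We will not need formulas for them.

**Definition 4.1 (Stabilizing horizon).** The horizon $W$ is *stabilizing* if $A-BK_W$ is stable.

### 4.2 Prediction from data

The third version uses recorded trajectory segments $(\mathbf u^j,\mathbf z^j)$ of $f$, each of length $m=T_{\rm ini}+W$. They form the columns of a matrix $H_{\rm d}$. Let $(\mathbf u_{\rm ini},\mathbf z_{\rm ini})$ be the $T_{\rm ini}$ samples of the running trajectory that precede time $t$. For small $t$, these include samples taken just before time $1$. The controller optimizes over the future inputs and states $(\mathbf u_{\rm F},\mathbf z_{\rm F})$ such that
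$$(\mathbf u_{\rm ini},\mathbf u_{\rm F},\mathbf z_{\rm ini},\mathbf z_{\rm F})\in\operatorname{range}H_{\rm d}. \tag{10}$$
As in Pai et al. (2026), this version requires $T_{\rm ini}\ge n_x$ and *lifted excitation*. The latter means that the matrix $X_{\rm d}$ with columns $(\mathbf u^j,\psi(z_1^j))$ has full row rank, where $z_1^j$ is the first state of $\mathbf z^j$.

**Lemma 4.1 (Shang et al., 2024, Theorem 3).** *Under these conditions, (10) holds if and only if $\mathbf z_{\rm F}$ is the state sequence $z_{t:t+W-1}$ that $f$ generates from $z_t$ under $\mathbf u_{\rm F}$.*

Appendix A gives the short proof. All three versions thus apply the same inputs, and we need not distinguish them.

## 5. Performance Guarantees

### 5.1 Dynamic regret bound

**Theorem 5.1 (Dynamic regret).** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma\in(\rho(F),1)$.*

*(i) There is a least positive integer $\Delta_{\rm stab}$, depending only on $(A,B,Q,R)$, such that every $W\ge\Delta_{\rm stab}$ is stabilizing.*

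*(ii) There is a constant $c$, depending only on $(A,B,Q,R,\gamma)$, such that for every stabilizing $W$ and every $T\ge W$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le c\,\gamma^{2W}\big(D_\psi^2\,T+\|\psi(z_1)\|^2\big).$$

This contains Theorem 5.1 of Pai et al. (2026). Their rate is $\lambda_\infty=\max\{\rho_\infty,\gamma_\infty\}$, where $\gamma_\infty=(1+\rho(F))/2$ and $\rho_\infty$ is a convergence rate of the Riccati recursion. Taking $\gamma=\gamma_\infty$ gives
$$\mathrm{Reg}_T=\mathcal O(\gamma_\infty^{2W}T),$$
with a constant independent of $W$ and $T$. This implies both their bound $\mathcal O(W^2\lambda_\infty^{2W}T)$ and their refinement $\mathcal O(\rho_\infty^{2W}T)$ for $\rho_\infty\ge\gamma_\infty$. Their threshold on $W$ is a system constant chosen so that all horizons from it onward are stabilizing, and ours is the least such threshold.

Pai et al. fix $z_1$ and suppress it in their notation. If $\|z_1\|\le1$, our hidden constant depends only on $(A,B,Q,R,D_\psi)$. For unrestricted $z_1$ some dependence is unavoidable, since for a linear system with zero targets the regret is a quadratic form in $z_1$.

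### 5.2 Dynamic regret analysis

From now on, $x_t$ and $v_t$ are the lifted states and residuals of Algorithm 1, and $v_t^*$ are the residuals of the offline optimum along its own trajectory. Put
$$E=\|x_1\|+D_\psi\sqrt T .$$
For $t\in[N]$, the residual $v_t$ is the first optimal residual of a window of length $W$, while $v^*$ is optimal for the window $[T]$. So (7) gives
$$\|v_t\|\lesssim\gamma^W\big(\|x_t\|+D_\psi\big),\qquad \|v_t^*\|\lesssim\gamma^{T+1-t}E .$$
Squaring and summing over $t\le N=T-W$, we obtain
$$\|v_{1:N}\|\lesssim\gamma^W\big(E+\|x_{1:N}\|\big),\qquad \|v^*_{1:N}\|\lesssim\gamma^WE. \tag{11}$$
These inequalities control both the regret and the state.

**Lemma 5.1 (Regret in terms of the state).** *For every $W$, we have $\mathrm{Reg}_T\lesssim\gamma^{2W}\big(E+\|x_{1:N}\|\big)^2$.*

*Proof.* The last $W$ residuals of Algorithm 1 minimize $J_T$ given the first $N$. Replacing them by $v^*_{N+1:T}$ therefore cannot lower the cost. The modified sequence differs from $v^*$ only in its first $N$ entries, so Proposition 3.1 on the window $[T]$ gives
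$$\mathrm{Reg}_T\le\|v_{1:N}-v_{1:N}^*\|^2 .$$
Now apply (11). ∎

**Lemma 5.2 (State bound).** *All sufficiently large $W$ are stabilizing, and $\|x_{1:N}\|\lesssim E$ for every stabilizing $W$.*

*Proof.* Applying (2) to (5) gives $\|x_{1:N}\|\lesssim E+\|v_{1:N}\|$. By (11), there is then a constant $c_0=c_0(A,B,Q,R,\gamma)$ such that
$$\|x_{1:N}\|\le c_0E+c_0\gamma^W\|x_{1:N}\| .$$
Let $W_0$ be the least positive integer with $c_0\gamma^{W_0}\le\frac12$. For $W\ge W_0$ we get $\|x_{1:N}\|\le2c_0E$. In the special case $y_t\equiv0$, $D_\psi=0$ of (3), this bound and (9) give
$$\sum_{k=0}^{N-1}\|(A-BK_W)^kx_1\|^2\le4c_0^2\|x_1\|^2$$
for all $N$ and all $x_1\in\mathbb R^{n_x}$. Hence $(A-BK_W)^k\to0$, and $W$ is stabilizing.

If $W<W_0$ is stabilizing, apply (2) to $x_{t+1}=(A-BK_W)x_t+BY_W\,y_{t:t+W-1}$. This gives $\|x_{1:N}\|\le c_WE$, where $c_W$ depends only on $(A,B,Q,R,W)$. There are finitely many such $W$, so one constant serves for all of them. ∎

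Part (i) of Theorem 5.1 is the first assertion of Lemma 5.2. Together, the two lemmas give $\mathrm{Reg}_T\lesssim\gamma^{2W}E^2$ for every stabilizing $W$, which is part (ii). ∎

## 6. Conclusion

The regret bound for Koopman-linearizable tracking follows from one completion of squares and one normal equation. Detectability makes that equation well conditioned for windows of every length, and the powers of the single matrix $A-BK$ supply the decay. The argument relies on an exact embedding, time-invariant weights and unconstrained inputs. Whether a similarly short analysis exists for approximate embeddings is a natural next question.

## Appendix A. Proof of Lemma 4.1

The argument is that of Shang et al. (2024). Let $\Phi$ be the linear map that sends $(u_{1:m},x_1)$ to $(u_{1:m},Cx_1,\dots,Cx_m)$, where $x_{i+1}=Ax_i+Bu_i$. By Assumption 2.1, every length-$m$ trajectory of $f$ lies in the range of $\Phi$, and $H_{\rm d}=\Phi X_{\rm d}$. Since $X_{\rm d}$ has full row rank, $H_{\rm d}$ and $\Phi$ have the same range. So the true continuation of the running trajectory under any $\mathbf u_{\rm F}$ satisfies (10).

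Any other vector in this range with the same inputs has a state part that differs from the true one by $(C\delta,CA\delta,\dots,CA^{m-1}\delta)$ for some $\delta\in\mathbb R^{n_x}$. If it also has the same $\mathbf z_{\rm ini}$, then $CA^k\delta=0$ for $0\le k<n_x$, because $T_{\rm ini}\ge n_x$. By the Cayley–Hamilton theorem, $CA^k\delta=0$ for all $k$, and the two vectors coincide. ∎
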